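# A Short Proof of a Corrected Bernstein–von Mises Theorem for Bayesian Randomization Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the coarsened posterior in Bayesian randomization inference is asymptotically Gaussian in total variation. The proof consists of one elementary lemma and one application of dominated convergence. The theorem was stated, with a proof sketch, by Huch, Feinberg, and Dempsey (2025). We show that it is false as printed and needs three repairs. The limiting mean of the statistic must be well separated, the error in the linearized center must be negligible, and parameters of dimension three or more require control of the statistic's tails. We determine exactly how many moments provide this control. The corrected theorem covers every dimension, the entire original range of coarsening rates, data-dependent priors, and misspecified models. Under the original assumptions alone, we also give a necessary and sufficient condition for the original conclusion.

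## 1 Introduction

In a randomized experiment, a model for the treatment effects determines how a statistic would vary over repeated assignments. Huch, Feinberg, and Dempsey (2025; henceforth HFD) use this distribution as a likelihood in a method called Bayesian randomization inference (BRI), which generalizes the procedure of Leavitt (2023). To handle discreteness, they condition on the statistic falling near its observed value, as in approximate Bayesian computation (ABC). Their main theoretical result, Theorem 1, asserts that the resulting posterior is asymptotically Gaussian in total variation.

HFD sketch a proof from a uniform Gaussian approximation to the rescaled likelihood. That approximation cannot control the normalizing constant. For a $p$-dimensional parameter, its error bound is at best of order $n^{-1/(2p+2)}$, whereas the Gaussian peak has integral of order $n^{-p/2}$. In fact, the conclusion does not follow from the stated assumptions, even for correctly specified models. We therefore cannot prove the statement verbatim. We prove it with three repairs and show by example that none can be omitted. All three are automatic when $p\le2$, the limiting mean function is continuous, and the observed statistic converges at the usual $\sqrt n$ rate.

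Apart from HFD, the closest work is Frazier et al. (2018, Theorem 2(iii)). They obtain a Gaussian limit for ABC posteriors by dominated convergence, assuming an integrable envelope for normalized small-ball probabilities (their Assumption 8) and polynomial deviation bounds. Li and Fearnhead (2018) obtain a related limit under conditions on the density of the statistic, and Clarke and Ghosh (1995) prove $L^1$ convergence of the posterior given a sample mean.

We follow the dominated convergence outline, but we derive the envelope. The main observation is that the statistic and its Gaussian approximation have *exactly* the same variance, so agreement in the center forces the statistic to have little mass in the tails. This device comes from classical nonuniform estimates in the central limit theorem (Esseen, 1945; Petrov, 1975, ch. V), and we prove the version that we need. The argument uses no tests, Edgeworth expansions, preliminary consistency result, or general Bernstein–von Mises theorem.

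Section 2 defines the posterior. Section 3 states the results and the counterexamples, and Section 4 discusses their scope. Appendix A contains the proofs, and Appendix B verifies the examples.

## 2 Basic Framework

This section recalls the construction of HFD. We write $\|\cdot\|$ for the maximum norm, and $\phi(\cdot;\mu,W)$ and $\Phi(\cdot;\mu,W)$ for the Gaussian density and distribution function. The positive constants $c$ and $C$ may change from line to line.

An experiment on $n$ units draws an assignment $a$ from a known design and yields an observed statistic $s_n^*\in\mathbb R^p$. Given $\theta\in\mathcal T\subset\mathbb R^p$, draw a fresh assignment $\tilde a$, impute its outcomes from the treatment effect model, and recompute the statistic. Call the result $s_n$. Probabilities and expectations for this operation, with the observed data held fixed, are denoted by $P_\theta$ and $E_\theta$. Define

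$$
r_n(\theta)=E_\theta s_n,\qquad z_n(\theta)=\sqrt n\{s_n-r_n(\theta)\},\qquad V_n(\theta)=\operatorname{Var}_\theta z_n(\theta).
$$

The symbols $\overset p\to$, $o_p$, and $O_p$ refer to the law of the observed data, which need not obey the model.

Fix $\alpha\in\bigl(\tfrac12,\tfrac{p+1}{2p}\bigr)$ and a prior density $\pi_n$ on $\mathcal T$, possibly data dependent. The posterior $\Pi_n$ has density

$$
p_n(\theta)\propto\pi_n(\theta)L_n(\theta),\qquad L_n(\theta)=P_\theta\bigl(\|s_n-s_n^*\|\le n^{-\alpha}\bigr),
$$

with $p_n=0$ outside $\mathcal T$. On the scale of $z_n$, the coarsening window has half-width $w_n=n^{1/2-\alpha}$. We set

$$
\beta=p(2\alpha-1)\in(0,1),\qquad\text{so that}\qquad w_n^p=n^{-\beta/2}.
$$

## 3 Theoretical Results

This section lists the original and the added assumptions, states the theorem, and shows why the additions are needed.

### 3.1 Theoretical Setup & Assumptions

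Assumptions 1–3 of HFD serve to define $P_\theta$. Their Assumptions 4–9 are regrouped in the following four.

**Assumption 1.** (*Mean*) The set $\mathcal T$ is compact, $r_n$ exists, and $\sqrt n\sup_{\mathcal T}\|r_n-r\|\overset p\to0$ for a fixed function $r$. Exactly one $\theta^*\in\mathcal T$ satisfies $s_n^*\overset p\to r(\theta^*)$. The function $r$ is defined and twice differentiable on an open ball about $\theta^*$, and $D=r'(\theta^*)$ is invertible.

**Assumption 2.** (*Variance*) The matrices $V_n$ exist and $\sup_{\mathcal T}\|V_n-V\|\overset p\to0$ for a fixed function $V$. This function is continuous near $\theta^*$, and its eigenvalues are bounded away from zero and infinity on $\mathcal T$.

**Assumption 3.** (*Prior*) We have $\pi_n(\theta^*)\overset p\to\pi^*>0$, and $\sup_{\mathcal T}\pi_n\le C$ with probability tending to one. For each $\eta>0$, there is a $\delta>0$ such that $\sup_{\|\theta-\theta^*\|<\delta}|\pi_n(\theta)-\pi_n(\theta^*)|<\eta$ with probability tending to one.

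**Assumption 4.** (*Berry–Esseen Bound*)

$$
\sup_{\theta\in\mathcal T}\sup_{x\in\mathbb R^p}\bigl|P_\theta\{z_n(\theta)\le x\}-\Phi\{x;0,V_n(\theta)\}\bigr|=O_p(n^{-1/2}).
$$

Assumption 4 is stated in the form in which HFD use it, as a property of the model-based laws $P_\theta$. Now put

$$
\mu_n=\theta^*+D^{-1}\{s_n^*-r(\theta^*)\},\qquad \Sigma=D^{-1}V(\theta^*)D^{-\top},
$$

$$
d_n(\mu)=\int_{\mathbb R^p}\bigl|p_n(\theta)-\phi(\theta;\mu,\Sigma/n)\bigr|\,d\theta .
$$

The claim of HFD is that Assumptions 1–4 imply $d_n(\mu_n)\overset p\to0$. They integrate over $\mathcal T$, which is equivalent because $\mu_n$ tends to an interior point. The next two assumptions are additions to theirs.

**Assumption 5.** (*Separation*) For each $\delta>0$, $\inf\{\|r(\theta)-r(\theta^*)\|:\theta\in\mathcal T,\ \|\theta-\theta^*\|\ge\delta\}>0$.

This is the usual condition for estimating equations (van der Vaart, 1998, Theorem 5.9). It follows from Assumption 1 whenever $r$ is continuous on $\mathcal T$.

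**Assumption 6.** (*Tails*) Either $p\le2$, or $\sup_{\mathcal T}E_\theta\|z_n(\theta)\|^q=O_p(1)$ for some

$$
q>q_*:=2+\frac{p-2}{1-\beta}.
$$

At the rate $\alpha=(p+2)/(2p+2)$ singled out by HFD, the threshold is $q_*=p(p-1)$.

Finally, we introduce the center that $\mu_n$ approximates. By the inverse function theorem, there is an open ball $U\subset\mathcal T$ about $\theta^*$ such that $r(U)$ is open and

$$
\|r(\theta)-r(\theta')\|\ge c\|\theta-\theta'\|\qquad(\theta,\theta'\in U).\tag{1}
$$

With probability tending to one, the equation $r(\theta)=s_n^*$ has exactly one solution in $U$. Call it $\bar\theta_n$, and set $\bar\theta_n=\theta^*$ when there is none. By (1), $\bar\theta_n\overset p\to\theta^*$.

### 3.2 Bernstein–von Mises Theorem

Our only lemma concerns a single random vector. Part (a) is a version of Lemma 1 of HFD, which we reprove. Part (b) supplies the envelope. The logarithms in the hypotheses absorb the $O_p(1)$ factors in Assumptions 4 and 6.

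**Lemma 1.** *Fix $K\ge1$ and let $n\ge3$. Let $z\in\mathbb R^p$ have mean zero and covariance $W$ with eigenvalues in $[1/K,K]$. Suppose that*

$$
\sup_x|P(z\le x)-\Phi(x;0,W)|\le n^{-1/2}\log n,
$$

*and put $\ell(b)=(2w_n)^{-p}P(\|z-b\|\le w_n)$.*

*(a) For some $\gamma>0$, we have $\sup_b|\ell(b)-\phi(b;0,W)|\le Cn^{-\gamma}$.*

*(b) Suppose also that $p\le2$, or that $E\|z\|^q\le\log n$ for a fixed $q>q_*$. Then, for some $k>p$,*

$$
\ell(b)\le Ct^{-k}\qquad\text{whenever }1\le t\le K\sqrt n\text{ and }\|b\|\ge t+1 .
$$

*The constants $C$, $\gamma$, and $k$ depend only on $p$, $\alpha$, $K$, and $q$.*

**Theorem 1** (Bernstein–von Mises). *Under Assumptions 1–6, $d_n(\bar\theta_n)\overset p\to0$. Moreover, $d_n(\mu_n)\overset p\to0$ if and only if*

$$
\sqrt n(\mu_n-\bar\theta_n)\overset p\to0.\tag{2}
$$

*Condition (2) holds if $s_n^*-r(\theta^*)=o_p(n^{-1/4})$ or if $r$ is affine near $\theta^*$.*

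The difference-in-means, inverse-probability-weighted, and Hájek examples of HFD all have $p=1$ and $r(\theta)=\theta$. For these, Theorem 1 gives the original conclusion under the original assumptions. The proof also identifies every case in which the original claim is true.

**Theorem 2.** *Under Assumptions 1–4 alone, $d_n(\mu_n)\overset p\to0$ if and only if both (2) holds and*

$$
\Pi_n\bigl(\sqrt n\|\theta-\bar\theta_n\|>M_n\bigr)\overset p\to0\qquad\text{for every sequence }M_n\to\infty.\tag{3}
$$

### 3.3 Theory Examples

The examples below are not needed for the proofs of Theorems 1 and 2. Each is a correctly specified BRI model that satisfies all the assumptions of HFD, yet $d_n(\mu_n)$ does not tend to zero in probability.

Assign treatments $a_i\in\{0,1\}$ by independent fair coins, and write $\xi_i=2a_i-1$. Take disjoint blocks of units $S_0,\dots,S_p$, each of size $m=\lfloor n/(p+1)\rfloor$. All control outcomes are zero. The true effect is a number $\tau_n\ge0$ on $S_1,\dots,S_p$ and zero elsewhere, with $\tau_n\to0$. The model posits the additive effect $r_j(\theta)\in[-\frac12,\frac12]$ on $S_j$ for $j\ge1$, and no effect elsewhere. The prior is uniform. As a function of assignments and outcomes, coordinate $j$ of the statistic is

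$$
\frac1m\sum_{i\in S_j}\xi_i(1+2y_i).\tag{4}
$$

Its randomization mean is $r_j(\theta)$, and $\theta^*=0$ in all three examples.

**Example 1** (Only separation fails). Let $p=1$, $\tau_n=0$, and $\mathcal T=[-\frac12,1]$. Set $r(\theta)=\theta$ for $\theta\le\frac12$ and $r(\theta)=\theta-\frac12$ otherwise. The posterior has a second peak just to the right of $\frac12$.

**Example 2** (Only the centering fails). Let $p=1$, $\tau_n=n^{-1/8}$, $\mathcal T=[-\frac14,\frac14]$, and $r(\theta)=\theta+\theta^2$. The posterior is asymptotically Gaussian, but $\mu_n$ misses its center by order $n^{1/4}$ standard deviations.

**Example 3** (Only the tail condition fails). Let $p\ge3$, $\tau_n=0$, $\mathcal T=[-\frac12,\frac12]^p$, and $r(\theta)=\theta$. Put $q=q_*>3$ and $t_n=n^{1/(2q-4)}$. Let $F$ be the event that the first $\lceil q\log_2t_n\rceil$ units of $S_0$ are all treated. On $F$, modify (4) by replacing $1+2y_i$ with $-1$ whenever $0<|y_i|\le t_n/\sqrt n$. The conclusion then fails although $\sup_{\mathcal T}E_\theta\|z_n(\theta)\|^{q_*}=O_p(1)$.

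Example 3 shows that the threshold in Assumption 6 is exact for every $p\ge3$ and every admissible $\alpha$.

## 4 Discussion

The Gaussian limit in BRI reduces to a pointwise limit and an integrable envelope. For a well-separated parameter in one or two dimensions, the variance and the Berry–Esseen bound already provide the envelope. In higher dimensions, an event too rare to affect either can carry a fixed share of the posterior. Assumption 6 excludes this with the weakest possible moment order, although a particular model may satisfy (3) without it.

Convergence in total variation does not by itself control posterior moments, but the envelope does. If the moment bound in Assumption 6 holds for some $q>2+p/(1-\beta)$, the last step in the proof of Lemma 1 gives $k>p+2$ in any dimension. Dominated convergence then shows that the posterior mean is $\bar\theta_n+o_p(n^{-1/2})$ and that $n$ times the posterior covariance tends to $\Sigma$ in probability.

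## A Proofs of Theoretical Results

Sections A.1 and A.2 together form the complete proof of the main theorem.

### A.1 Proof of Lemma 1

(a) The probability of a cube is a signed sum of $2^p$ values, or one-sided limits, of the distribution function. Hence $\ell(b)$ is within $n^{-(1-\beta)/2}\log n$ of the average of $\phi(\cdot;0,W)$ over the cube $\{x:\|x-b\|\le w_n\}$. This density has bounded gradient, so the average is within $Cw_n$ of $\phi(b;0,W)$.

(b) Put $R=\log n$. If $t\le2R$, part (a) gives $\ell(b)\le Ce^{-ct^2}+Cn^{-\gamma}\le Ct^{-k}$ for any fixed $k$. Suppose then that $t>2R$.

Let $X$ be a coordinate of $z$, and let $G$ be a centered Gaussian variable with the same variance. We have

$$
E(X^2-R^2)_+=EX^2-\int_0^{R^2}P(X^2>u)\,du,
$$

and likewise for $G$. On subtracting the two identities, the variances cancel and the integrands differ by at most $2n^{-1/2}\log n$. Since $E(G^2-R^2)_+\le Ce^{-cR^2}$, it follows that $E(X^2-R^2)_+\le Cn^{-1/2}(\log n)^3$. Markov's inequality, applied to each coordinate, now gives

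$$
Q:=P(\|z\|\ge t)\le Cn^{-1/2}(\log n)^3\,t^{-2}.\tag{5}
$$

Because $\|b\|-w_n\ge t$, we also have $\ell(b)\le n^{\beta/2}Q$.

If $p\le2$, then (5) and $t\le K\sqrt n$ yield

$$
\ell(b)\le Cn^{-(1-\beta)/4}t^{-2}\le Ct^{-2-(1-\beta)/2}.
$$

If $p\ge3$, the inequality $q>q_*$ says that $2\beta+q(1-\beta)>p$. Choose $\lambda\in(\beta,1)$ with $k:=2\lambda+q(1-\lambda)>p$. Combining (5) with the moment bound $Q\le t^{-q}\log n$ gives

$$
\ell(b)\le n^{\beta/2}Q^{\lambda}Q^{1-\lambda}\le Cn^{(\beta-\lambda)/2}(\log n)^3\,t^{-k}\le Ct^{-k}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

It suffices to show that every subsequence has a further subsequence along which $d_n(\bar\theta_n)\to0$ almost surely. Choose it by diagonalization so that, almost surely, the limits in Assumptions 1–3 hold, each event in Assumption 3 (for $\eta=1,\frac12,\frac13,\dots$) holds eventually, and the $O_p(1)$ factors in Assumptions 4 and 6 are eventually below $\log n$. Fix such an outcome. For large $n$, Lemma 1 applies to every $z_n(\theta)$ with common constants.

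Write $\theta_h=\bar\theta_n+h/\sqrt n$. The posterior density of $h$ is proportional to

$$
g_n(h)=\pi_n(\theta_h)\,(2w_n)^{-p}\,P_{\theta_h}\bigl\{\|z_n(\theta_h)-b_n(h)\|\le w_n\bigr\},
$$

where $g_n(h)=0$ if $\theta_h\notin\mathcal T$. Here, uniformly over $\theta_h\in\mathcal T$,

$$
b_n(h):=\sqrt n\{s_n^*-r_n(\theta_h)\}=\sqrt n\{r(\bar\theta_n)-r(\theta_h)\}+o(1).\tag{6}
$$

*Pointwise limit.* Fix $h$. Then $\theta_h\to\theta^*$, so $\pi_n(\theta_h)\to\pi^*$ and $V_n(\theta_h)\to V(\theta^*)$. Continuity of $r'$ and (6) give $b_n(h)\to-Dh$. By Lemma 1(a), the functions $g_n$ are uniformly bounded and

$$
g_n(h)\to g(h):=\pi^*\phi\{Dh;0,V(\theta^*)\}=\frac{\pi^*}{|\det D|}\,\phi(h;0,\Sigma).\tag{7}
$$

*Envelope.* For large $n$, we have $\|r(\theta)-r(\bar\theta_n)\|\ge c\|\theta-\bar\theta_n\|$ on all of $\mathcal T$. On $U$, this is (1). Off $U$, the left side is bounded away from zero by Assumption 5, while $\mathcal T$ is bounded. Thus (6) gives $\|b_n(h)\|\ge c\|h\|-1$.

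Take $t=c\|h\|/2$, which is $O(\sqrt n)$ uniformly over $\theta_h\in\mathcal T$. Lemma 1(b) applies once $t\ge2$, and $g_n$ is bounded for the remaining $h$. Therefore

$$
g_n(h)\le C(1+\|h\|)^{-k}\qquad\text{for all }h,\text{ with }k>p.
$$

Dominated convergence gives $\int|g_n-g|\to0$. In particular, $\int g_n\to\int g>0$, and so

$$
d_n(\bar\theta_n)=\int\left|\frac{g_n}{\int g_n}-\frac{g}{\int g}\right|\to0 .
$$

*Centering.* The $L^1$ distance between the Gaussian densities with covariance $\Sigma/n$ and means $\mu_n$ and $\bar\theta_n$ tends to zero in probability exactly when (2) holds. By Taylor's theorem and (1), with probability tending to one,

$$
\|\mu_n-\bar\theta_n\|=\bigl\|D^{-1}\{r(\bar\theta_n)-r(\theta^*)-D(\bar\theta_n-\theta^*)\}\bigr\|\le C\|s_n^*-r(\theta^*)\|^2 .
$$

The middle expression vanishes if $r$ is affine near $\theta^*$. This proves both sufficient conditions. $\blacksquare$

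### A.3 Proof of Theorem 2

The limit (7) and the uniform bound on $g_n$ used only Assumptions 1–4. By bounded convergence, $\int_{\|h\|\le M}|g_n-g|\overset p\to0$ for every fixed $M$, and hence for some sequence $M=M_n\to\infty$. The posterior of $h$ conditioned on $\|h\|\le M_n$ therefore tends to $\mathrm{Normal}(0,\Sigma)$ in total variation. Condition (3) removes the conditioning, and (2) moves the center to $\mu_n$.

Conversely, suppose that $d_n(\mu_n)\overset p\to0$, and pass to almost surely convergent subsequences as before. Put $e_n=\sqrt n(\mu_n-\bar\theta_n)$ and $Z_n=\int g_n$. Then $g_n/Z_n-\phi(\cdot;e_n,\Sigma)\to0$ in $L^1$. Since $g_n$ is bounded, integration over the unit ball about $e_n$ shows that $Z_n$ is bounded. Hence $Z_n\phi(\cdot;e_n,\Sigma)\to g$ in $L^1$ on bounded sets. As $g$ is a positive multiple of $\phi(\cdot;0,\Sigma)$, the sequence $e_n$ is bounded and has no limit point other than zero. This gives (2), then $d_n(\bar\theta_n)\overset p\to0$, and then (3). $\blacksquare$

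## B Details of the Theory Examples

This appendix checks the assumptions and the failure of the conclusion for each example in Section 3.3.

### B.1 The Common Construction

For $i\in S_j$ with $j\ge1$, the outcome imputed under a fresh assignment is $\tilde y_i=a_i\tau_n+(\tilde\xi_i-\xi_i)r_j(\theta)/2$. Substitution in (4) gives

$$
s_{nj}=r_j(\theta)+\frac1m\sum_{i\in S_j}u_i\tilde\xi_i,\qquad u_i=1+2a_i\tau_n-\xi_ir_j(\theta),
$$

where $u_i\in[\frac12,2]$ for large $n$. Thus $r_n=r$. The block averages of the $\xi_i$ are $O_p(n^{-1/2})$. Consequently $s_{nj}^*=\tau_n+O_p(n^{-1/2})$, and uniformly in $\theta$,

$$
V_n(\theta)\overset p\to(p+1)\operatorname{diag}\{1+r_j(\theta)^2\}.
$$

The Berry–Esseen theorem (Esseen, 1945) states that the distribution function of a sum of independent centered variables $X_i$ is uniformly within $C\sum E|X_i|^3/(\sum EX_i^2)^{3/2}$ of the centered Gaussian one with the same variance. Here this bound is $O(n^{-1/2})$ uniformly in $\theta$. The coordinates of $s_n$ are independent, so Assumption 4 follows.

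In every example, $r$ vanishes only at zero, is smooth near zero, and has $D=I$. Hence Assumptions 1–4 hold for the statistic (4). Because the $u_i$ are bounded, Hoeffding's inequality shows that each moment of $z_n(\theta)$ is uniformly bounded, so Assumption 6 holds as well.

### B.2 Example 1

Here $\mu_n=s_n^*$, and (2) holds because $r$ is affine near zero. The likelihood depends on $\theta$ only through $r(\theta)$, so the intervals $(0,\frac12]$ and $(\frac12,1]$ have equal posterior mass. The event $s_n^*\ge0$ has probability at least $\frac12$. On this event, $\mathrm{Normal}(\mu_n,\Sigma/n)$ gives mass at least $\frac12-o_p(1)$ to the first interval and mass $o_p(1)$ to the second. Thus $d_n(\mu_n)\ge\frac12-o_p(1)$ there.

### B.3 Example 2

Assumptions 1–6 hold, and for large $n$ the true effect $\tau_n$ lies in the range of $r$. With probability tending to one, $\mu_n=s_n^*=\bar\theta_n+\bar\theta_n^2$. Hence

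$$
\sqrt n(\mu_n-\bar\theta_n)=\sqrt n\,\bar\theta_n^2=n^{1/4}\{1+o_p(1)\}.
$$

Since $d_n(\bar\theta_n)\overset p\to0$ by Theorem 1, we obtain $d_n(\mu_n)\overset p\to2$.

### B.4 Example 3

We have $t_n\to\infty$ and $t_n=o(\sqrt n)$. The probability $\rho_n$ of $F$ lies in $[t_n^{-q}/2,\,t_n^{-q}]$. Since $q-p=\beta(q-2)$,

$$
t_n^{2-q}=n^{-1/2},\qquad t_n^{p-q}=n^{-\beta/2}.\tag{8}
$$

The observed outcomes are zero, so the modification leaves $s_n^*$ unchanged. Under $P_\theta$, it affects coordinate $j$ only when the fresh assignment lies in $F$ and $0<|\theta_j|\le t_n/\sqrt n$. In that case every summand equals $\xi_i$, whether or not $\tilde\xi_i=\xi_i$. The modified coordinate is then exactly $s_{nj}^*$.

*The assumptions hold.* Let $x$ and $x'$ denote $\sqrt n(s_n-\theta)$ before and after the modification. They agree off $F$, the vector $x$ is independent of $F$, and $\|x'\|\le\|x\|+t_n+\sqrt n\|s_n^*\|$. Therefore, for each fixed $\nu>0$,

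$$
\sup_{\mathcal T}E_\theta\bigl\{(1+\|x\|+\|x'\|)^\nu\,1_F\bigr\}=O_p(t_n^{\nu-q}).
$$

Taking $\nu=2$ and using (8), the distribution functions, means, and covariances of $x$ and $x'$ differ uniformly by $O_p(n^{-1/2})$. So Assumptions 1–3 persist. Assumption 4 persists because $\Phi(\cdot;\mu,W)$ is uniformly Lipschitz in $(\mu,W)$ when the eigenvalues of $W$ stay in a compact subset of $(0,\infty)$. Taking $\nu=q$ gives the claimed moment bound. Assumption 5 and condition (2) hold because $r$ is the identity.

*The conclusion fails.* Consider

$$
A_n=\{\theta:t_n/2\le\sqrt n\|\theta\|\le t_n\},\qquad B_n=\{\theta:\sqrt n\|\theta-\mu_n\|\le1\}.
$$

For almost every $\theta\in A_n$, the event $F$ forces $s_n=s_n^*$, so $L_n(\theta)\ge\rho_n$. Lemma 1(a) gives $\sup_{\mathcal T}L_n\le Cn^{-\beta/2}$ with probability tending to one. By (8), it follows that

$$
\int_{A_n}L_n\ge c\,n^{-(p+\beta)/2},\qquad \int_{B_n}L_n\le C\,n^{-(p+\beta)/2}.
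$$

The prior is uniform, so $\Pi_n(A_n)\ge c\,\Pi_n(B_n)$ with probability tending to one. However, $\mu_n=O_p(n^{-1/2})$, so $\mathrm{Normal}(\mu_n,\Sigma/n)$ gives mass $o_p(1)$ to $A_n$ and a fixed positive mass to $B_n$. Hence $d_n(\mu_n)$ exceeds a positive constant with probability tending to one.
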